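# Penalized Quantile Regression with Many Correlated Effects: Limiting Distribution and Shrinkage Bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper obtains the limiting distribution of the $\ell_1$-penalized panel quantile estimator of Harding and Lamarche when the number $pT$ of correlated-effects controls is proportional to the number $N$ of individuals. We consider one quantile of a static panel with bounded, continuously distributed error-components regressors and smooth densities. If $N\le pT+1$, the penalty has no effect. If $pT/N\to\kappa\in[0,1)$, we derive a stochastic expansion for every penalty $\lambda=o(T)$. When $\kappa>0$ and $\lambda/\sqrt T$ converges, the limit is Gaussian with explicit mean and covariance. Shrinkage does not lower the first-order variance, and with symmetric effects it multiplies the incidental parameters bias by an explicit factor of at least one. We also give expansions for the Mundlak and Koenker versions of the estimator, the optimal penalty on the $\sqrt T$ scale, and a bias correction valid for Mundlak effects and $N=O(T)$.

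JEL: C21, C23

Keywords: Shrinkage, Panel Data, Quantile Regression, Many Controls

## 1. Introduction

Shrinking individual effects is a common way to stabilize quantile regression in panels. Koenker (2004) introduced an $\ell_1$ penalty for this purpose, and Lamarche (2010) studied how to tune it. Harding and Lamarche (2015) penalize only the part of each effect that the regressor history leaves unexplained, building on Chamberlain (1982) and Abrevaya and Dahl (2008). Their Theorem 1 takes $T$ to grow faster than $N$ and $\lambda/\sqrt T$ to converge. It states that their estimator is asymptotically unbiased, while Koenker's is biased but has a smaller variance.

The theory of the unpenalized estimator has advanced considerably. Kato, Galvao and Montes-Rojas (2012) and Galvao, Gu and Volgushev (2020) prove centered normality under conditions that imply $N/T\to0$. Galvao and Kato (2016) find the bias of a smoothed estimator. Arellano, Higgins and Weidner (2026) and Chiang and Wu (2026) find the bias and limit law of the unsmoothed estimator, for $N=o(T^3)$ under enough smoothness. For the penalized estimator, Lamarche and Parker (2023) develop inference with shrinkage that becomes asymptotically negligible.

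These results do not describe the Harding–Lamarche estimator when its penalty matters. With $p$ continuous regressors it has $pT+1$ controls. If $N\le pT+1$, the controls reproduce any vector of effects, and the estimator equals fixed effects for every $\lambda$. The case of interest is therefore $N>pT+1$. There the incidental parameters bias is present, and the controls may be a fixed fraction of the number of individuals.

This paper treats that case. We work at one quantile, with bounded regressors that are the sum of an individual component and a continuous iid component, serially independent errors, and smooth densities. Theorem 1 expands the estimator whenever $pT/N\to\kappa\in[0,1)$ and $\lambda=o(T)$. The penalty contributes an independent Gaussian term and a bias of order $(\lambda/T)^2$, with constants determined by three scalar equations. We know of no earlier limit law for the estimator in this regime.

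The conclusions differ from those of Harding and Lamarche (2015). For bounded regressors, the term that produces the variance reduction in their proof is of order $\lambda/T$ and vanishes. Under our conditions their variance ranking is reversed, and their estimator is in general asymptotically biased. Their main recommendation is confirmed: the controls remove a bias of order $\lambda/T$ from which Koenker's estimator suffers.

The proof draws on several sources. We use regression rank scores (Gutenbrunner and Jurečková 1992), and the concomitant and beta calculations of Arellano, Higgins and Weidner (2026) and Chiang and Wu (2026). The scalar equations are those of high-dimensional median regression (El Karoui et al. 2013; Bai et al. 2021), and Gibbs, Cherian and Candès (2025) study the empirical law of the corresponding dual variables. The passage to non-Gaussian regressors adapts Lindeberg arguments of Chatterjee (2006) and Korada and Montanari (2011); see also Han and Shen (2023). These empirical-law results have errors $o_p(1)$. The slope requires linear statistics of the dual variables to accuracy $o_p(N^{-1/2})$, although those variables depend on the same errors as the score. Lemmas 8 and 9 supply this step.

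Section 2 introduces the model and the estimators, Section 3 states the results, and Section 4 concludes. Formal conditions and proofs are in the Appendix.

## 2. Models and Estimators

Fix $\tau\in(0,1)$. For $i\le N$ and $t\le T$, let

$$y_{it}=x_{it}'\beta+\alpha_i+e_{it},\qquad \alpha_i=\gamma_0+\sum_{t=1}^T x_{it}'\gamma_t+a_i,\qquad x_{it}=\mu_i+v_{it}\in\mathbb R^p. \tag{2.1}$$

Here $\mu_i=\mu(\eta_i)$ is a function of a latent type $\eta_i$, and the $v_{it}$ are iid. The effect $a_i$ is independent of types, regressors and errors. Given $(\eta_i,v_{it})$, the error has density $f(\cdot\mid\eta_i,v_{it})$ and $\tau$-quantile zero, so heteroskedasticity is allowed. The coefficients $\gamma_t$ are nonrandom and may change with $(N,T)$. The error-components form of $x_{it}$ is the one used in the simulations of Harding and Lamarche (2015).

We say that the effects are of *Mundlak form* if $\gamma_t=\gamma/T$ for all $t$, so that $\alpha_i=\gamma_0+\bar x_i'\gamma+a_i$ (Mundlak 1978).

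### 2.1. Estimation procedures

For a subspace $\mathcal V\subset\mathbb R^N$ of controls and the check function $\rho_\tau$, consider

$$\min_{\beta^*,\ \omega\in\mathcal V,\ a^*}\ \sum_{i,t}\rho_\tau(y_{it}-x_{it}'\beta^*-\omega_i-a_i^*)+\lambda\sum_i|a_i^*|. \tag{2.2}$$

We study any measurable choice of the minimizing slope for three control spaces:

- $\hat\beta(\lambda)$ uses $(1,x_{i1},\dots,x_{iT})$. This is estimator (2.6) of Harding and Lamarche (2015) at one quantile.
- $\bar\beta(\lambda)$ uses $(1,\bar x_i)$.
- $\tilde\beta(\lambda)$ uses only a constant, as in Koenker (2004).

At $\lambda=0$, all three are the fixed effects estimator.

Put $h=\lambda/T$. The dual of (2.2) selects a vector $s\in[-1,1]^N$ orthogonal to $\mathcal V$ and fits the intercept of individual $i$ at level $\tau-hs_i$. The penalty thus disperses the fitted quantile levels around $\tau$. This dispersion acts on the slope much as sampling error in the intercepts does.

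## 3. Asymptotic Mean Squared Error

Let $f_{it}$ and $\dot f_{it}$ be the conditional error density and its derivative at zero. Set $f_i=E[f_{it}\mid\eta_i]$ and $g_i=E[f_{it}x_{it}\mid\eta_i]/f_i$. The fixed effects theory involves

$$\Gamma=E[f_{it}(x_{it}-g_i)(x_{it}-g_i)'],\qquad \Sigma=\tau(1-\tau)E[(x_{it}-g_i)(x_{it}-g_i)'],\qquad B=-\tfrac12E\big[\dot f_{it}(x_{it}-g_i)/f_i^2\big].$$

For the penalty we also need the residual from projecting $g_i$ on $(1,\mu_i)$:

$$g_i^\perp=g_i-Eg_i-\Pi(\mu_i-E\mu_i),\qquad \Pi=\mathrm{Cov}(g_i,\mu_i)\mathrm{Var}(\mu_i)^{-1}.$$

Write $\Omega=\mathrm{Var}(g_i)$ and $\Omega_\perp=\mathrm{Var}(g_i^\perp)$.

Let $a$ have the law of $a_i$, let $G$ be an independent standard normal, and let $\mathrm{cl}(u)=\max\{-1,\min(1,u)\}$. For $\kappa\in(0,1)$, choose $a_0\in\mathbb R$ and $\sigma,c>0$ such that

$$S=\mathrm{cl}\Big(\frac{a-a_0+\sigma G}{c}\Big)\quad\text{satisfies}\quad ES=0,\quad P(|S|<1)=\kappa,\quad c^2ES^2=\kappa\sigma^2. \tag{3.1}$$

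A solution exists by Lemma 3. Define

$$\nu_\kappa=ES^2\in(1-\kappa,1),\qquad \vartheta_\kappa=E[S\,I(|S|<1)]/c,\qquad B_\kappa=\nu_\kappa B-\vartheta_\kappa E[g_i^\perp/f_i].$$

By Lemma 6, these constants do not depend on the solution chosen. For $\kappa=0$ put $S=\mathrm{sgn}(a)$, $\nu_0=1$ and $\vartheta_0=0$, so that $B_0=B$. Finally, let

$$\epsilon=(T^{-1}+h^2)^{1/2},\qquad r=N^{-1/2}+\epsilon,\qquad \Xi_N=\frac{Z_N}{\sqrt{NT}}+\frac{\tau(1-\tau)}{T}B,$$

where $Z_N=(NT)^{-1/2}\sum_{i,t}(x_{it}-g_i)\{\tau-I(e_{it}\le0)\}$.

**THEOREM 1.** *Let Assumptions 1–4 of the Appendix hold. In particular, $N,T\to\infty$ and $h=\lambda/T\to0$.*

*(i) We have $\Gamma(\hat\beta(0)-\beta)=\Xi_N+o_p((NT)^{-1/2}+T^{-1})$. If $N\le pT+1$, then almost surely $\hat\beta(\lambda)$ is a fixed effects estimator for every $\lambda$.*

*(ii) If $pT/N\to\kappa\in[0,1)$, then*

$$\Gamma(\hat\beta(\lambda)-\beta)=\Xi_N+\frac{h}{\sqrt N}\hat Z_N+h^2B_\kappa+o_p(\epsilon r), \tag{3.2}$$

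*where $(Z_N,\hat Z_N)\rightsquigarrow\mathcal N(0,\mathrm{diag}(\Sigma,\nu_\kappa\Omega_\perp))$. If the effects are of Mundlak form, $\bar\beta(\lambda)$ satisfies (3.2) with the constants for $\kappa=0$, whatever the ratio $N/T$.*

*(iii) Let the effects be of Mundlak form, with $N/T$ unrestricted. If $\gamma=O(r)$, then*

$$\Gamma(\tilde\beta(\lambda)-\beta)=\Xi_N+\frac{h}{\sqrt N}\tilde Z_N+h^2B+2hf_a(0)\,\mathrm{Cov}(g_i,\mu_i)\gamma+o_p(\epsilon r),$$

*where $f_a$ is the density of $a_i$ and $(Z_N,\tilde Z_N)\rightsquigarrow\mathcal N(0,\mathrm{diag}(\Sigma,\Omega))$. If instead $\gamma$ is fixed and $a_\gamma$ is a median of $\mu_i'\gamma+a_i$, then*

$$\Gamma(\tilde\beta(\lambda)-\beta)=\Xi_N+hE[g_i\,\mathrm{sgn}(\mu_i'\gamma+a_i-a_\gamma)]+o_p(h+\epsilon r).$$

The expansion in (i) is included for comparison. Arellano, Higgins and Weidner (2026) and Chiang and Wu (2026) give it with sharper remainders under more smoothness.

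The rate $\epsilon r$ has the order of $(NT)^{-1/2}+hN^{-1/2}+T^{-1}+h^2$, the sum of the four rates in (3.2). When $N/T$ or $\lambda/\sqrt T$ diverges, (3.2) identifies the leading bias but not the smaller fluctuation around it. Otherwise it gives the full limit law.

**COROLLARY 1.** *Under Assumptions 1–4, let $N/T\to\varsigma\in(p,\infty)$, $\kappa=p/\varsigma$ and $\lambda/\sqrt T\to\ell\in[0,\infty)$. Then*

$$\sqrt{NT}(\hat\beta(\lambda)-\beta)\rightsquigarrow\mathcal N\Big(\sqrt\varsigma\,\Gamma^{-1}\{\tau(1-\tau)B+\ell^2B_\kappa\},\ \Gamma^{-1}(\Sigma+\ell^2\nu_\kappa\Omega_\perp)\Gamma^{-1}\Big).$$

*If the effects are of Mundlak form and $\sqrt N\gamma$ converges, then $\bar\beta(\lambda)$ and $\tilde\beta(\lambda)$ also have Gaussian limits. Their covariances replace $\nu_\kappa\Omega_\perp$ by $\Omega_\perp$ and $\Omega$, respectively, and*

$$\mathrm{Avar}\,\hat\beta(0)\le\mathrm{Avar}\,\hat\beta(\lambda)\le\mathrm{Avar}\,\bar\beta(\lambda)\le\mathrm{Avar}\,\tilde\beta(\lambda).$$

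*The last inequality is strict if $\ell>0$ and $\mathrm{Cov}(g_i,\mu_i)$ is nonsingular.*

If $a_i$ is symmetric, the first equation in (3.1) forces $a_0=0$, so $\vartheta_\kappa=0$. Shrinkage then multiplies the incidental parameters bias by

$$1+\frac{\ell^2\nu_\kappa}{\tau(1-\tau)}.$$

For normal $a_i$ we have $\nu_\kappa=1-\kappa+\{\kappa-2z\phi(z)\}/z^2$, where $z$ is the $(1+\kappa)/2$ normal quantile and $\phi$ is the normal density. For example, $\nu_{1/2}\approx0.66$.

In a location-shift model, $g_i=\mu_i$, so $B$, $B_\kappa$ and $\Omega_\perp$ vanish. They do not vanish in general. Take $p=1$, $x_{it}\ge0$, and $e_{it}=(1+x_{it})e^*_{it}$ with iid $e^*_{it}$. Then $1+g_i$ is the conditional harmonic mean of $1+x_{it}$, which is strictly concave in $\mu_i$. Hence $\Omega_\perp>0$ whenever $\mu_i$ takes at least three values. Also $B\ne0$ whenever the density of $e^*_{it}$ has nonzero slope at zero.

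**COROLLARY 2.** *In the setting of Corollary 1, if $B_\kappa\ne0$, the trace of the asymptotic mean squared error of $\hat\beta(\lambda)$ has the unique minimizer $\ell^*$ given by*

$$\ell^{*2}=\left(-\frac{2\varsigma\tau(1-\tau)B'\Gamma^{-2}B_\kappa+\nu_\kappa\,\mathrm{tr}(\Gamma^{-2}\Omega_\perp)}{2\varsigma\,B_\kappa'\Gamma^{-2}B_\kappa}\right)_+ .$$

*If $a_i$ is symmetric, $\ell=0$ is optimal.*

The last result shows that the condition $\lambda=o(T)$ cannot be relaxed to $\lambda=O(T)$. It also shows that the penalty can be used to remove the incidental parameters bias, by an extrapolation in the spirit of Cook and Stefanski (1994).

**COROLLARY 3.** *Let Assumptions 1–3 hold and $N,T\to\infty$.*

*(a) Suppose $pT/N\to\kappa\in[0,1)$ and $B_\kappa\neq0$. There is $h_0>0$ such that $\hat\beta(\lambda)$ is inconsistent whenever $\lambda/T$ converges to a point of $(0,h_0)$.*

*(b) Suppose the effects are of Mundlak form, $N=O(T)$, $\lambda/\sqrt T\to\infty$ and $\lambda/T\to0$. Then*

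$$\check\beta=\hat\beta(0)-\frac{\tau(1-\tau)T}{\lambda^2}\{\bar\beta(\lambda)-\hat\beta(0)\}$$

*satisfies $\sqrt{NT}(\check\beta-\beta)\rightsquigarrow\mathcal N(0,\Gamma^{-1}\Sigma\Gamma^{-1})$.*

## 4. Conclusions

We have derived the limit law of penalized quantile regression with Chamberlain controls when those controls are proportional in number to the individuals. In the model studied here, the controls protect against the leading bias of Koenker's estimator and lower its variance. Shrinkage brings no first-order variance gain over fixed effects, and it adds a bias that can be computed.

The design is more specific than the fixed design of Harding and Lamarche (2015), which is what makes the constants explicit. We do not cover several quantiles estimated jointly, spline controls, serial dependence, or the boundary case in which $N>pT+1$ and $N/(pT)\to1$. The results also leave room for gains from shrinkage at fixed $T$, at higher order, or when the spread of $a_i$ shrinks with $T$.

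## Appendix A. Technical Appendix

The Euclidean and $\ell_1$ norms are $|\cdot|$ and $|\cdot|_1$. For arrays indexed by $i$, we write $\langle z,s\rangle=N^{-1}\sum_iz_is_i$ and $\|s\|^2=\langle s,s\rangle$. Constants $C$ do not depend on $N$, $T$, $i$ or $\eta_i$. A dot denotes a derivative. "With high probability" means with probability tending to one. When a single maximizer over $s$ is needed, we take the one of least norm.

### A.1. Some useful lemmas

**LEMMA 1.** *Let $K_N$ be finite convex random functions on $\mathbb R^d$, let $A$ be positive semidefinite, and let $Y_N=O_p(1)$. Suppose one of the following holds at every fixed $\theta$:*

*(a) $K_N(\theta)-K_N(0)=\theta'A\theta/2-\theta'Y_N+o_p(1)$;*

*(b) some subgradient of $K_N$ at $\theta$ equals $A\theta-Y_N+o_p(1)$.*

*Then (b) holds uniformly over bounded $\theta$ and all subgradients. If $A$ is nonsingular, every minimizer of $K_N$ is $A^{-1}Y_N+o_p(1)$.*

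*Proof.* Under (b), sandwich $K_N(\theta)-K_N(0)$ between the left and right Riemann sums of the subgradients along $[0,\theta]$. This gives (a). By Hjort and Pollard (1993), (a) holds uniformly on bounded sets and implies the claim about minimizers. Subgradients are then controlled by difference quotients. □

**LEMMA 2** (Gordon 1988; Thrampoulidis, Oymak and Hassibi 2015). *Let $W\in\mathbb R^{N\times K}$, $G\in\mathbb R^N$ and $G^*\in\mathbb R^K$ have iid standard normal entries, and let $A\subset\mathbb R^N$ be compact. Put $\Phi=\min_A|W's|$ and $\Phi^*=\min_A(|s||G^*|-G's)_+$. Then $P(\Phi<t)\le2P(\Phi^*\le t)$. If $A$ is convex, also $P(\Phi>t)\le2P(\Phi^*\ge t)$.*

**LEMMA 3.** *If $a$ has a density, median zero and $E|a|<\infty$, then (3.1) has a solution for every $\kappa\in(0,1)$. Every solution satisfies $E[GS]=(\kappa ES^2)^{1/2}$ and $\sigma E[GS]=cES^2$.*

*Proof.* We use an auxiliary convex program, as do Bellec and Koriyama (2023). Maximize $E[aS]$ over functions $S$ of $(a,G)$ with $|S|\le1$, $ES=0$ and $E[GS]\ge(\kappa ES^2)^{1/2}$. A maximizer exists by weak compactness.

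For small $\delta$, the variable $\mathrm{cl}(\delta G)/2$ satisfies the inequalities strictly. It still does after adding a small constant or a small multiple of $\mathrm{sgn}(a)$. Hence the optimal value is positive, $S\ne0$, and there are Lagrange multipliers $a_0$ and $\sigma\ge0$. Thus $S$ maximizes
$$E[(a-a_0+\sigma G)S]-\sigma(\kappa ES^2)^{1/2}$$
subject only to $|S|\le1$.

If $\sigma=0$, then $S=\mathrm{sgn}(a-a_0)$, which is infeasible. So $\sigma>0$ and the constraint binds. The first-order condition gives the form of $S$ in (3.1), with $c=\sigma(\kappa/ES^2)^{1/2}$. Gaussian integration by parts gives $E[GS]=\sigma P(|S|<1)/c$. This yields $P(|S|<1)=\kappa$, and also the two identities for any solution. □

**LEMMA 4.** *Let $X_1,\dots,X_T$ be independent vectors with laws $P_j$ and $|X_j|\le C_0$. Suppose $P_j\ge\theta P_k$ for at least $n$ indices $j$, including $k$, where $0<\theta<1$. If $\mathcal M$ is the unordered sample, then*
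$$E\big|E[X_k\mid\mathcal M]-EX_k\big|^2\le C_0^2/(\theta n).$$

*Proof.* This is the "clones" device of Feldman, McMillan and Talwar (2021). For each of $n-1$ such indices $j\neq k$, draw $X_j$ from $P_k$ with probability $\theta$, and from the residual law otherwise. Let $\mathcal C$ consist of $k$ and the indices drawn from $P_k$.

Condition on $\mathcal C$, on the values outside $\mathcal C$, and on the unordered values inside it. This information determines $\mathcal M$. The conditional mean of $X_k$ is the average over $\mathcal C$, whose mean squared deviation from $EX_k$ is at most $C_0^2E[1/\#\mathcal C]\le C_0^2/(\theta n)$. Jensen's inequality completes the proof. □

### A.2. Assumptions and proofs

**ASSUMPTION 1.** *The variables $\eta_i$, $a_i$, $v_{it}$ and $U_{it}$ are mutually independent. Each family is iid with a law that does not depend on $(N,T)$, and $U_{it}$ is uniform on $(0,1)$. The vector $\mu_i$ is bounded and has nonsingular covariance. The vector $v_{it}$ is bounded, has mean zero, and has a bounded Lebesgue density.*

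**ASSUMPTION 2.** *We have $e_{it}=F^{-1}(U_{it}\mid\eta_i,v_{it})$, where $F(\cdot\mid\eta,v)$ has density $f(\cdot\mid\eta,v)$ and $F(0\mid\eta,v)=\tau$. On a fixed neighborhood of zero, and uniformly in $(\eta,v)$, the density is bounded away from zero and infinity, and its derivative is bounded and equicontinuous. For some $\iota>0$, $E[|e_{it}|^\iota\mid\eta_i,v_{it}]\le C$.*

**ASSUMPTION 3.** *The effect $a_i$ has median zero, $E|a_i|<\infty$, and a Lipschitz density with $f_a(0)>0$. Its score $J_i=-\dot f_a(a_i)/f_a(a_i)$ has a finite second moment.*

**ASSUMPTION 4.** *$N,T\to\infty$, and $\lambda\ge0$ is nonrandom with $\lambda/T\to0$.*

These conditions make $\Gamma$ positive definite. Put $\pi_\kappa=\kappa/c$ for $\kappa>0$ and $\pi_0=2f_a(0)$. Integration by parts in $a$ gives, with $S$ built from $a=a_i$,

$$EJ_i=0,\qquad E[J_iS]=\pi_\kappa>0,\qquad \tfrac12E[J_iS^2]=\vartheta_\kappa. \tag{A.1}$$

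#### The dual problem

Fix a nonrandom $b$, and let $M(b)$ be the minimum of (2.2) at slope $\beta+b$. Put $e^b_{it}=e_{it}-x_{it}'b$. By linear programming duality, $M(b)$ is the maximum of $\sum_{i,t}\psi_{it}(\alpha_i+e^b_{it})$ subject to

$$\psi_{it}\in[\tau-1,\tau],\qquad \sum_t\psi_{it}=\lambda s_i,\qquad s\in[-1,1]^N\cap\mathcal V^\perp .$$

Let $e^b_{i(k)}$ be the order statistics of individual $i$, and let $x_{i[k]}$ be the regressors attached to them. Given $s_i$, the optimal weight on rank $k$ is $\psi_k(T\tau-\lambda s_i)$, where $\psi_k(n)=\tau-\min\{1,(n-k+1)_+\}$.

Put $k(u)=\lceil T\tau-\lambda u\rceil$ and $q_i(u)=e^b_{i(k(u))}$, which is nonincreasing in $u$. An optimal $s$ is obtained by maximizing

$$\langle\alpha,s\rangle+\frac1N\sum_i\int_0^{s_i}q_i(u)\,du\qquad\text{over }[-1,1]^N\cap\mathcal V^\perp. \tag{A.2}$$

The dual feasible set does not depend on $b$, so $-\sum_{i,t} x_{it}\psi_{it}$ is a subgradient of $M$ at $b$. After division by $-NT$, it equals

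$$\frac1N\sum_i\Lambda_i+h\Delta(s)+h\langle g,s\rangle, \tag{A.3}$$

where

$$\Lambda_i=\frac1T\sum_k(x_{i[k]}-g_i)\psi_k(T\tau),\qquad \Delta(s)=\frac1N\sum_i\int_0^{s_i}(x_{i[k(u)]}-g_i)\,du .$$

#### Nearly optimal dual vectors

We treat two cases together.

- In the first, $pT/N\to\kappa\in[0,1)$, and $\mathcal W$ is spanned by $\mathbf 1$ and the columns of the arrays $(v_{it}-\bar v_i)_i$, $t\le T$.
- In the second, $\mathcal W=\mathrm{span}(\mathbf 1)$, the ratio $N/T$ is arbitrary, and we set $\kappa=0$.

Adding the columns of $(\bar x_i)_i$ to $\mathcal W$ gives the control space of $\hat\beta$ in the first case and that of $\bar\beta$ in the second.

Let $\mathcal S=[-1,1]^N\cap\mathcal W^\perp$, and let $s^0$ maximize $\langle a,s\rangle$ on $\mathcal S$. It is measurable with respect to $\mathcal F=\sigma(a,v)$. Call a random $s\in\mathcal S$ *nearly optimal* if $\langle a,s\rangle\ge\langle a,s^0\rangle-o_p(1)$.

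Let $G_1,\dots,G_N$ be standard normals independent of the data. Let $S_i$ be the variable $S$ built from $(a_i,G_i)$.

In the first case, let $V$ be the $N\times pT$ matrix of the standardized vectors $\mathrm{Var}(v_{it})^{-1/2}v_{it}$. Its rows are independent, isotropic and sub-Gaussian. Hence $E\|V\|_{op}^2\le CN$, and $\|V\|_{op}\le C_0\sqrt N$ with high probability for some $C_0\ge1$ (Vershynin 2012, Theorem 5.39).

For $\kappa>0$, split time into blocks of length $L=\lfloor N^{1/5}\rfloor$ and a shorter remainder. Let $w_{ij}\in\mathbb R^{p(L-1)}$ collect $L-1$ orthonormal contrasts of the standardized $v_{it}$ in block $j$, and let $W$ be the matrix of these contrasts. Let $R$ contain the block sums divided by $\sqrt L$, together with the remaining periods. Then:

- the columns of $W$ lie in $\mathcal W$, and there are $(\kappa+o(1))N$ of them;
- $R$ has $o(N)$ columns;
- $|V's|^2=|W's|^2+|R's|^2$.

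Let $\mathcal H$ be generated by $a$, $\eta$, the unordered pairs $(v_{it},e_{it})$ of each individual in each block, and the remaining pairs. Given $\mathcal H$, the $w_{ij}$ are independent, centered, and bounded by $C\sqrt L$. Their covariance is $I_{L-1}\otimes\hat\Sigma_{ij}$, where $\hat\Sigma_{ij}$ is the unbiased sample covariance of the block. We have $E\|\hat\Sigma_{ij}-I\|_{op}\le CL^{-1/2}$.

**LEMMA 5.** *Let $\kappa>0$, let $A\subset[-1,1]^N$ be an $\mathcal H$-measurable compact set, and put $D(s)=\sqrt\kappa\|s\|-\langle G,s\rangle$.*

*(a) If $\min_AD>\delta$ with high probability for some $\delta>0$, then with high probability no $s\in A$ has $W's=0$.*

*(b) If $A$ is convex and $(\min_AD)_+\to_p0$, then $\min_A|W's|/N\to_p0$.*

*Proof.* For a Gaussian matrix $W^G$ independent of $\mathcal H$, Lemma 2 gives (b). It also gives (a) in the stronger form $\min_A|W^{G\prime}s|/N>\delta/2$.

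We may therefore restrict attention to $A\neq\emptyset$ and put $F_0(W)=\min_A|W's|^2/N^2$. It suffices to show that $E\chi(F_0(W))-E\chi(F_0(W^G))\to0$ for every bounded $\chi$ with three bounded derivatives.

Let $A_\delta$ be the points of $\delta\mathbb Z^N\cap[-1,1]^N$ within sup-distance $\delta$ of $A$. Put $\zeta_j(s)=N^{-1/2}\sum_is_iw_{ij}$ and

$$F_1=-\frac1{\theta N}\log\sum_{s\in A_\delta}\exp\Big(-\theta\sum_j|\zeta_j(s)|^2\Big).$$

Then $|F_1-F_0|\le\theta^{-1}\log(3/\delta)+2\delta\|W\|_{op}^2/N$. So it is enough to treat $F_1$ for fixed $\delta$ and $\theta$.

Let $\mathsf E$ denote averaging over $s$ with weights proportional to the summands in $F_1$. In the variable $w_{ij}$, the function $|\zeta_j|^2$ has gradient $2s_i\zeta_j/\sqrt N$ and Hessian $2s_i^2I/N$. Consequently, the Hessian of $\chi(F_1)$ has trace norm at most $CN^{-2}(L+\mathsf E|\zeta_j|^2)$. Its third derivative has norm at most $CN^{-5/2}(1+\mathsf E|\zeta_j|^3)$.

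Let $\mathsf E_j$ be the same average with block $j$ removed from the exponent. The factor $e^{-\theta|\zeta_j|^2}$ decreases in $|\zeta_j|$, so Chebyshev's association inequality gives $\mathsf E|\zeta_j|^n\le\mathsf E_j|\zeta_j|^n$. The weights in $\mathsf E_j$ do not involve block $j$. For fixed $s$ and $n\le6$, we have $E[|\zeta_j(s)|^n\mid\mathcal H]\le CL^{n/2}$. This remains true when some $w_{ij}$ are Gaussian or are multiplied by numbers in $[0,1]$.

Now replace the $w_{ij}$ by Gaussian vectors one at a time, expanding to third order around $w_{ij}=0$. The linear terms vanish. Each replacement changes the expectation by at most $C(N^{-2}L^{1/2}+N^{-5/2}L^3)$. There are at most $CN^2/L$ replacements, so the total change is $O(L^{-1/2}+L^2N^{-1/2})\to0$. □

**LEMMA 6.** *Let $\phi_i:[-1,1]\to\mathbb R$ be determined, by the same rule for each $i$, from $a_i$, $\eta_i$ and the unordered pairs $\{(v_{it},e_{it})\}_{t\le T}$. The rule may depend on $(N,T)$. Suppose $\phi_i(0)=0$ and $|\phi_i(u)-\phi_i(u^*)|\le C_i|u-u^*|^{1/2}$, with $EC_i^2\le C$. Then every nearly optimal $s$ satisfies*

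$$\frac1N\sum_i\phi_i(s_i)=E\phi_1(S_1)+o_p(1).$$

*In particular, $\|s\|^2\to_p\nu_\kappa$, $\langle\bar v,s\rangle=o_p(T^{-1/2})$ and $\|s-s^0\|\to_p0$.*

*Proof.* *Step 1: a lower bound for the design.* In the first case we show that, with high probability,

$$|\theta_0\mathbf 1+V\theta|_1\ge N|(\theta_0,\theta)|/C\qquad\text{for all }(\theta_0,\theta). \tag{A.4}$$

Take a unit vector $(\theta_0,\theta)$. If $|\theta|\le1/(4C_0)$, the operator norm bound shows that the left side is at least $N/2$.

Otherwise we use Theorem 1.2 of Rudelson and Vershynin (2015). It states that a linear combination of independent variables with densities at most $K$, with a unit coefficient vector, has density at most $\sqrt2K$. The coordinates of $\theta_0\mathbf 1+V\theta$ are therefore independent with densities at most $C$. The volume of the $\ell_1$ ball gives $P(|\theta_0\mathbf 1+V\theta|_1\le2\delta N)\le(C\delta)^N$.

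This part of the sphere has a net of mesh $\delta/(2C_0)$ with at most $(C/\delta)^{pT+1}$ points. The left side of (A.4) is $2C_0N$-Lipschitz on the operator norm event. Since $\kappa<1$, a union bound with small fixed $\delta$ proves (A.4).

*Step 2: the optimal value.* We claim that

$$\langle a,s^0\rangle\ge E[aS]-o_p(1). \tag{A.5}$$

By duality, $\langle a,s^0\rangle=\min_{\omega\in\mathcal W}|a-\omega|_1/N$. In the second case this converges to $E|a|=E[aS]$.

In the first case, fix $\delta>0$. With high probability there is $s\in[-1,1]^N$ such that

$$\langle a,s\rangle\ge E[aS]-\delta,\qquad |\langle\mathbf 1,s\rangle|\le\delta,\qquad |V's|\le2\delta N .$$

For $\kappa=0$, take $s=(S_i)$, since $E|V's|^2\le NpT=o(N^2)$. For $\kappa>0$, let $A$ be the convex set defined by the first two inequalities and $|R's|\le\delta N$. It contains $(S_i)$ with high probability, because $E|R'S|^2=o(N^2)$. Lemma 3 gives $D(S)\to_p0$, so Lemma 5(b) supplies the required $s$.

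The minimizing $\omega=\theta_0\mathbf 1+V\theta$ has $|\omega|_1\le2|a|_1$. By (A.4), $|(\theta_0,\theta)|\le C$ with high probability. Thus $\langle a,s^0\rangle\ge\langle a-\omega,s\rangle\ge E[aS]-C\delta$, which proves (A.5).

*Step 3: stability.* With high probability $N^{-1}\sum_i C_i^{4/3}\le C$. Hölder's and Chebyshev's inequalities then give, uniformly in $s$,

$$\Big|\frac1N\sum_i\phi_i(s_i)-E\phi_1(S_1)\Big|\le C\|s-S\|^{1/2}+o_p(1). \tag{A.6}$$

Suppose $\kappa=0$ and $s$ is nearly optimal. By (A.5), $\langle|a|,|s-S|\rangle=\langle a,S-s\rangle\to_p0$. Since $a_i$ has no atom at zero, $\|s-S\|\to_p0$, and (A.6) gives the result.

Suppose $\kappa>0$, and put $X_i=a_i-a_0+\sigma G_i$. Consider any $s\in[-1,1]^N$ with $\langle\mathbf 1,s\rangle=0$, $\langle a,s\rangle\ge E[aS]-\delta$ and $D(s)\le\delta$. Then

$$\langle X,s\rangle-\sigma\sqrt\kappa\|s\|\ge E[aS]-(1+\sigma)\delta .$$

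By Lemma 3, $\langle X,S\rangle-c\|S\|^2\to_pE[aS]$ and $c\|S\|\to_p\sigma\sqrt\kappa$. The definition of $S_i$ also gives the identity

$$\langle X,s-S\rangle=c\langle S,s-S\rangle-\langle(|X|-c)_+,|s-S|\rangle .$$

Combining these facts, uniformly over such $s$,

$$c\big(\|S\|\|s\|-\langle S,s\rangle\big)+\langle(|X|-c)_+,|s-S|\rangle\le(1+\sigma)\delta+o_p(1).$$

Both terms on the left are nonnegative. With $t=\|s\|/\|S\|$, the first gives $\|s-tS\|^2\le C\delta$ with high probability. A fraction of the indices bounded away from zero has $|X_i|>c+1$, and on those indices $|S_i|=1$. The second term then gives $|t-1|\le C\sqrt\delta$. Hence $\|s-S\|\le C\sqrt\delta$.

Now fix $\delta_0>0$. Let $A$ be the set of $s\in[-1,1]^N$ for which $\langle\mathbf 1,s\rangle=0$, $\langle a,s\rangle\ge E[aS]-\delta$, and the left side of (A.6) is at least $\delta_0$. This set is $\mathcal H$-measurable. For small $\delta$, the preceding bound shows that $\min_AD>\delta$ with high probability. By Lemma 5(a), $A\cap\mathcal S$ is empty with high probability. Together with (A.5), this proves the main assertion.

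For the consequences, take $\phi_i(u)=u^2$ and $\phi_i(u)=\sqrt T\bar v_iu$, coordinate by coordinate. The vectors $s$, $s^0$ and $(s+s^0)/2$ are all nearly optimal, so their squared norms have the same limit. The parallelogram law gives $\|s-s^0\|\to_p0$. □

#### Linear statistics of the dual vector

Let $F_b$ be the distribution function of $e^b_{it}$ given $\eta_i$. The variables $\xi_{it}=F_b(e^b_{it})$ are iid uniform given $\eta_i$. Their order statistics satisfy $E|\xi_{i(k(u))}-\tau|^n\le C_n\epsilon^n$ uniformly in $|u|\le1$.

**LEMMA 7.** *If $b=O(\epsilon)$, then $E\sup_u|q_i(u)|^4\le C\epsilon^4$. If $b=o(\epsilon)$, then uniformly in $|u|\le1$,*

$$E\big|E[q_i(u)\mid\eta_i,v_{i1},\dots,v_{iT}]+hu/f_i\big|=o(\epsilon).$$

*Proof.* Changing $b$ to zero moves each order statistic by at most $C|b|$, so take $b=0$. By Assumption 2 and Markov's inequality, for all $w\in(0,1)$,

$$|F_0^{-1}(w)-(w-\tau)/f_i|\le C(w-\tau)^2\{w(1-w)\}^{-1/\iota}.$$

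Fixed negative moments of $\xi_{i(k(u))}(1-\xi_{i(k(u))})$ are bounded for large $T$. Hence $q_i(u)=(\xi_{i(k(u))}-\tau)/f_i+O_{L^4}(\epsilon^2)$. The first claim follows because $q_i$ is monotone.

Let $n=\#\{t:e_{it}\le0\}$ and $k=k(u)$. Given $n$, the variable $|\xi_{i(k)}-\tau|$ is distributed as $(1-\tau)\mathrm{Beta}(k-n,T-k+1)$ if $k>n$, and as $\tau\,\mathrm{Beta}(n-k+1,k)$ otherwise. In either case the conditional variance is at most $C(|k-n|+1)/T^2$. The conditional mean of $\xi_{i(k)}-\tau$ differs from $(k-n)/T$ by at most $C/T+C(|k-n|+1)(|n-T\tau|+1)/T^2$. Therefore

$$E|\xi_{i(k)}-\tau-(k-n)/T|^2\le C\epsilon/T=o(\epsilon^2).$$

Finally, $n$ is binomial $(T,\tau)$ given the type and the regressors, and $k/T=\tau-hu+O(1/T)$. □

Put $z_i=(g_i^{\perp\prime},(\mu_i-E\mu_i)')'$ and $\tilde z_i=z_i+(0',\bar v_i')'$. The vector $z_i$ is bounded, centered and independent of $\mathcal F$, and $E[z_iz_i']$ is block diagonal. For $\delta=(\delta_1',\delta_2')'\in\mathbb R^{2p}$, define $Q_i(u)=q_i(u)-r\tilde z_i'\delta$ and

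$$H(\delta)=\max_{s\in\mathcal S}\Big\{\langle a,s\rangle+\frac1N\sum_i\int_0^{s_i}Q_i(u)\,du\Big\},\qquad \Theta(\delta)=-h\vartheta_\kappa E[z_i/f_i]-r\pi_\kappa E[z_iz_i']\delta .$$

**LEMMA 8.** *Let $b=o(\epsilon)$. Uniformly over bounded $\delta$, every maximizer $s$ in $H(\delta)$ is nearly optimal and satisfies*

$$\langle\tilde z,s\rangle=\langle z,s^0\rangle+\Theta(\delta)+o_p(r).$$

*Moreover, every minimizer of $\delta_2\mapsto H(0,\delta_2)$ is $O_p(1)$.*

*Proof.* By Lemma 7, $\bar Q_i=\sup_u|Q_i(u)|$ satisfies $E\bar Q_i^4\le Cr^4$. This gives near optimality. For fixed $\delta$, Lemma 6 then shows that the maximizer $s(\delta)$ satisfies $E\|s(\delta)-s^0\|^2\to0$.

The function $K(\delta)=r^{-2}\{H(\delta)-H(0)\}$ is convex, and each maximizer $s$ gives a subgradient $-\langle\tilde z,s\rangle/r$. Also $\langle z,s^0\rangle=O_p(N^{-1/2})$ and $\pi_\kappa\mathrm{Var}(\mu_i)$ is nonsingular. By Lemma 1, it suffices to prove for fixed $\delta$ that

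$$K(\delta)=-r^{-1}\delta'\langle z,s^0\rangle+y+o_p(1),\qquad y=-r^{-1}\int_0^1\delta'\Theta(t\delta)\,dt. \tag{A.7}$$

*Step 1: fluctuations given $\mathcal F$.* Let $\mathcal R(\delta)$ be $H(\delta)$ minus the value of its objective at $s^0$. Resample $(\eta_i,U_{i1},\dots,U_{iT})$ and mark the resampled quantities by an asterisk. The old maximizer remains feasible, so

$$\mathcal R-\mathcal R^*\le N^{-1}|s_i(\delta)-s_i^0|(\bar Q_i+\bar Q_i^*).$$

The Efron–Stein inequality bounds a variance by the sum over $i$ of $E(\mathcal R-\mathcal R^*)_+^2$ (Boucheron, Lugosi and Massart 2013, Theorem 3.1). Applying it given $\mathcal F$, and then Cauchy–Schwarz,

$$E\,\mathrm{Var}(\mathcal R(\delta)\mid\mathcal F)\le CN^{-1}r^2\big(E\|s(\delta)-s^0\|^2\big)^{1/2}=o(r^4),$$

because $Nr^2\ge1$.

We have $K(\delta)=r^{-2}\{\mathcal R(\delta)-\mathcal R(0)\}-r^{-1}\delta'\langle\tilde z,s^0\rangle$, and $\langle\bar v,s^0\rangle$ is $\mathcal F$-measurable. Therefore

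$$K(\delta)=-r^{-1}\delta'\langle z,s^0\rangle+Y+o_p(1),\qquad Y=E[K(\delta)\mid\mathcal F].$$

It remains to show that $Y-y\to_p0$.

*Step 2: a test-function identity.* Let $\Psi$ be $\mathcal F$-measurable, bounded by one, and 2-Lipschitz in each $a_i$. Suppose $N^{-1}\sum_iE|\partial_i\Psi|\to0$, where $\partial_i=\partial/\partial a_i$. We show that, for each fixed $\delta$,

$$E[\Psi\langle z,s(\delta)\rangle]=E[\Psi]\,\Theta(\delta)+o(r), \tag{A.8}$$

and that the left side is $O(r)$ uniformly over bounded $\delta$.

Let $-\Phi_i(u)$ be the maximum of $\sum_{j\ne i}(a_js_j+\int_0^{s_j}Q_j)$ over $s\in\mathcal S$ with $s_i=u$. The function $\Phi_i$ is convex and finite on an interval containing zero. Set $\dot\Phi_i=-\infty$ to the left of that interval and $+\infty$ to its right.

The coordinate $s_i(\delta)$ maximizes the concave function $a_iu+\int_0^uQ_i-\Phi_i(u)$. The effect $a_i$ has a density and is independent of $(Q_i,\Phi_i)$. Hence, almost surely and for almost every $u\in(-1,1)$,

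$$I(s_i(\delta)>u)=I\big(a_i>\dot\Phi_i(u)-Q_i(u)\big). \tag{A.9}$$

Define $A_i(w)=\int_w^\infty\Psi f_a\,da_i$, holding the other arguments of $\Psi$ fixed. Its derivative is bounded and Lipschitz, and

$$-\dot A_i(w)=\int_w^\infty(\Psi J_i-\partial_i\Psi)f_a\,da_i. \tag{A.10}$$

Since $E[\Psi z_i]=0$, (A.9) gives

$$E[\Psi z_is_i(\delta)]=\int_{-1}^1E\big[z_iA_i(\dot\Phi_i(u)-Q_i(u))\big]\,du .$$

Expand $A_i$ to first order around $\dot\Phi_i(u)$. The remainder has expectation $O(r^2)$. Given $v$, the pair $(z_i,Q_i)$ is independent of $(A_i,\Phi_i)$, so the zeroth-order term has mean zero. By Lemma 7,

$$E[z_iQ_i(u)\mid v]=\mathsf k(u)+o_{L^1}(r),\qquad \mathsf k(u)=-huE[z_i/f_i]-rE[z_iz_i']\delta .$$

The first-order term is thus $-\int_{-1}^1\mathsf k(u)E[\dot A_i(\dot\Phi_i(u))]\,du+o(r)$. Moving the argument of $\dot A_i$ back to $\dot\Phi_i(u)-Q_i(u)$ costs $O(r^2)$. By (A.10) and (A.9),

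$$E[\Psi z_is_i(\delta)]=E\Big[(\Psi J_i-\partial_i\Psi)\int_{-1}^{s_i(\delta)}\mathsf k(u)\,du\Big]+o(r),$$

uniformly in $i$. This gives the $O(r)$ bound.

Now average over $i$. The terms in $\partial_i\Psi$ contribute $o(r)$. By Lemma 6 and (A.1), $\langle J,s(\delta)+\mathbf 1\rangle\to\pi_\kappa$ and $\langle J,s(\delta)^2-\mathbf 1\rangle/2\to\vartheta_\kappa$ in probability. Both are bounded in $L^2$, so they also converge in $L^1$. This proves (A.8).

*Step 3: choice of the test function.* Take $\Psi=\tanh(Y-y)$. The envelope theorem gives, almost everywhere,

$$\partial_iY=(Nr^2)^{-1}E[s_i(\delta)-s_i(0)\mid\mathcal F].$$

So $|\partial_iY|\le2$ and $N^{-1}\sum_iE|\partial_iY|\le E\|s(\delta)-s(0)\|\to0$. Hence $\Psi$ meets the conditions of Step 2.

Next, $K(\delta)=-r^{-1}\int_0^1\delta'\langle\tilde z,s(t\delta)\rangle\,dt$. The quantity $E|\langle\bar v,s(t\delta)\rangle|$ is at most $CT^{-1/2}$, and by Lemma 6 it is $o(T^{-1/2})$ for each $t$. Applying (A.8) at $t\delta$ and using dominated convergence,

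$$E[(Y-y)\tanh(Y-y)]=E[\Psi(K(\delta)-y)]\to0 .$$

Thus $Y-y\to_p0$, which proves (A.7). □

#### The within-individual score

Let $\mathcal G$ be generated by $a$, $\eta$, $v$ and all the order statistics $e^b_{i(k)}$. The maximizer of (A.2) is $\mathcal G$-measurable. Part (a) of the next lemma follows the calculations of Arellano, Higgins and Weidner (2026) and Chiang and Wu (2026).

**LEMMA 9.** *(a) If $b\to0$, then*
$$N^{-1}\sum_i\Lambda_i=\Xi_N-\Gamma b+o_p\big((NT)^{-1/2}+T^{-1}+|b|\big).$$

*(b) Let $b=O(\epsilon)$, and let $s\in[-1,1]^N$ be $\mathcal G$-measurable. Then $h\Delta(s)=O_p(h\epsilon)+o_p(\epsilon r)$. If also $b=o(\epsilon)$ and $s$ is nearly optimal, then $h\Delta(s)=h^2\nu_\kappa B+o_p(\epsilon r)$.*

*Proof.* Given $\eta_i$ and the order statistics, the $x_{i[k]}$ are independent, and $x_{i[k]}-g_i$ has mean $m_b(\xi_{i(k)})$. The function $m_b$ is bounded. For $w$ near $\tau$,

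$$m_b(w)=\frac{E[(x_{it}-g_i)f(F_b^{-1}(w)+x_{it}'b\mid\eta_i,v_{it})\mid\eta_i]}{E[f(F_b^{-1}(w)+x_{it}'b\mid\eta_i,v_{it})\mid\eta_i]} .$$

The numerator vanishes at $(w,b)=(\tau,0)$. Hence, uniformly in $\eta_i$,

$$|m_b(w)|\le C(|w-\tau|+|b|),\qquad \dot m_b(w)\to d_i:=E[\dot f_{it}(x_{it}-g_i)\mid\eta_i]/f_i^2\quad\text{as }(w,b)\to(\tau,0). \tag{A.11}$$

Note that $Ed_i=-2B$.

(a) An observation has rank at most $n$ exactly when its $\xi_{it}$ lies below the $n$th smallest of the other $T-1$ values. That threshold has law $\mathrm{Beta}(n,T-n)$. The weights $\psi_k(n)$ are linear between integer values of $n$. Therefore

$$E[\Lambda_i\mid\eta_i]=\tau E[x_{it}-g_i\mid\eta_i]-E\Big[\int_0^{\xi^*}m_b(w)\,dw\ \Big|\ \eta_i\Big],$$

where $\xi^*$ is a mixture of two beta variables. It has mean $\tau$, variance $\tau(1-\tau)/T+O(T^{-2})$, and fourth central moment $O(T^{-2})$.

Since $F_b^{-1}(\tau)=O(|b|)$, expanding $F$ at zero gives

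$$E\int_0^\tau m_b=\tau E[x_{it}-g_i]+\Gamma b+O(|b|^2).$$

A second-order expansion in $\xi^*$, using (A.11), now gives

$$E\Lambda_i=-\Gamma b+\tau(1-\tau)B/T+o(T^{-1}+|b|).$$

To control the fluctuations, let $n_i=\#\{t:\xi_{it}\le\tau\}$. The difference between $\Lambda_i$ and $T^{-1}\sum_t(x_{it}-g_i)\{\tau-I(e_{it}\le0)\}$ is

$$\frac1T\sum_k(x_{i[k]}-g_i)\{\psi_k(T\tau)-\psi_k(n_i)\}+\frac1T\sum_t(x_{it}-g_i)\{I(e_{it}\le0)-I(\xi_{it}\le\tau)\}.$$

The first sum has at most $|n_i-T\tau|+2$ nonzero terms. In each, $\xi_{i(k)}$ lies between $\tau$ and an order statistic whose rank is within one of $T\tau$. Conditional independence and (A.11) bound the second moment of this part by $C(T^{-3/2}+|b|^2)$.

The terms of the second sum are iid given $\eta_i$, and each is nonzero with probability $O(|b|)$. This part has second moment at most $C(|b|/T+|b|^2)$. Averaging the centered differences over the independent individuals proves (a).

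(b) We may assume $\lambda>0$. Put $I_i(u)=\int_0^u(x_{i[k(w)]}-g_i)\,dw$. This is a weighted sum of the $x_{i[k]}-g_i$. On each side of zero, the weights are at most $1/\lambda$ and add up to at most one. Center the terms at $m_b(\xi_{i(k)})$ and apply Doob's inequality and (A.11). This gives

$$E\sup_u|I_i(u)|^2\le C(\lambda^{-1}+\epsilon^2).$$

Given $\mathcal G$, the vector $s$ is fixed and the $I_i$ are independent. Put $Y_i(u)=E[x_{i[k(u)]}-g_i\mid\mathcal G]$. Since $h\lambda^{-1/2}=(h/T)^{1/2}\le\epsilon^{3/2}$,

$$h\Delta(s)=\frac hN\sum_i\int_0^{s_i}Y_i(u)\,du+O_p(N^{-1/2}\epsilon^{3/2}). \tag{A.12}$$

The last term is $o_p(\epsilon r)$.

The time ordering of an individual's observations is a uniform permutation independent of the ranked sample. So $Y_i$ depends only on $\eta_i$, the order statistics, and the unordered values of $v_{it}$.

Condition on $\eta_i$ and the order statistics. If $e^b_{i(j)}$ lies in a small fixed neighborhood of zero, the law of $v_{i[j]}$ has a density with respect to the law of $v_{it}$ that is bounded above and below. By Chebyshev's inequality, outside an event of probability $O(1/T)$ that neighborhood contains $e^b_{i(k(u))}$ and at least $T/C$ order statistics. Lemma 4 therefore gives

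$$E|Y_i(u)-m_b(\xi_{i(k(u))})|^2\le C/T .$$

By (A.11), $E|Y_i(u)|^2\le C\epsilon^2$. With (A.12), this proves the first assertion.

It also shows that the coordinates of $\phi_i(u)=\epsilon^{-1}\int_0^uY_i$ satisfy the conditions of Lemma 6. When $b=o(\epsilon)$, (A.11) and $E\xi_{i(k)}=k/(T+1)$ give

$$EY_i(u)=Em_b(\xi_{i(k(u))})=2huB+o(\epsilon)$$

uniformly in $u$. Since $Y_1$ is independent of $S_1$, we get $E\phi_1(S_1)=h\nu_\kappa B/\epsilon+o(1)$. Lemma 6 and (A.12) give the second assertion. □

**Proof of Theorem 1.** (i) For $h=0$, the expansion follows from (A.3), Lemma 9(a) and Lemma 1.

Given the types, the regressors have a joint density. So if $N\le pT+1$, the matrix with rows $(1,x_{i1}',\dots,x_{iT}')$ almost surely has rank $N$. Then $\mathcal V=\mathbb R^N$, and any vector of effects is attained in (2.2) with zero penalty.

(ii) Fix $\theta\in\mathbb R^p$ and take $b=\epsilon r\theta$, which is $o(\epsilon)$. For either estimator, $\alpha-a\in\mathcal V$. Hence the maximizer $\hat s$ of (A.2) maximizes the objective in $H(0)$ subject to the extra constraint $\langle\bar x,s\rangle=0$.

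By linear programming duality, the constrained maximum equals $\min_{\delta_2}H(0,\delta_2)$. So $\hat s$ is a maximizer in $H(0,\hat\delta_2)$, where $\hat\delta_2$ attains this minimum. By Lemma 8, $\hat\delta_2=O_p(1)$ and $\hat s$ is nearly optimal.

The constraints give $\langle\mathbf 1,\hat s\rangle=0$ and $\langle\mu,\hat s\rangle=-\langle\bar v,\hat s\rangle$, which is $o_p(r)$ by Lemma 6. Thus $\langle g,\hat s\rangle=\langle g^\perp,\hat s\rangle+o_p(r)$. Since $E[z_iz_i']$ is block diagonal, the first block of Lemma 8 gives

$$\langle g,\hat s\rangle=N^{-1/2}\hat Z_N-h\vartheta_\kappa E[g_i^\perp/f_i]+o_p(r),\qquad \hat Z_N=N^{-1/2}\sum_ig_i^\perp s_i^0 .$$

Combining this with Lemma 9, expression (A.3) equals

$$\Xi_N+hN^{-1/2}\hat Z_N+h^2B_\kappa-\Gamma b+o_p(\epsilon r).$$

The first three terms are $O_p(\epsilon r)$ and do not depend on $b$. Applying Lemma 1 to $\theta\mapsto M(\epsilon r\theta)/(NT\epsilon^2r^2)$ proves (3.2).

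Given $\mathcal F$, $\hat Z_N$ is a normalized sum of independent, bounded, centered vectors. Its conditional covariance is $\|s^0\|^2\Omega_\perp\to_p\nu_\kappa\Omega_\perp$. Given $(a,v,\eta)$, which determine $\hat Z_N$, the indicators $I(e_{it}\le0)$ are iid Bernoulli$(\tau)$. The conditional covariance of $Z_N$ converges in probability to $\Sigma$. Two applications of the Lindeberg theorem to conditional characteristic functions give the joint limit.

(iii) Here $\mathcal V=\mathcal W=\mathrm{span}(\mathbf 1)$. If $\gamma=O(r)$, the maximizer $\tilde s$ of (A.2) is a maximizer in $H(0,-\gamma/r)$. By Lemma 6, $\langle g,\tilde s\rangle=(I,\Pi)\langle\tilde z,\tilde s\rangle+o_p(r)$. Lemma 8, with $\vartheta_0=0$ and $\pi_0=2f_a(0)$, gives

$$\langle g,\tilde s\rangle=N^{-1/2}\tilde Z_N+2f_a(0)\mathrm{Cov}(g_i,\mu_i)\gamma+o_p(r),\qquad \tilde Z_N=N^{-1/2}\sum_i(g_i-Eg_i)s_i^0 .$$

The rest is as in (ii).

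If $\gamma$ is fixed, take $b=(h+\epsilon r)\theta=O(\epsilon)$ and put $\alpha_i^*=\mu_i'\gamma+a_i-a_\gamma$. By Lemma 7, the objective in (A.2) is $\langle\alpha^*,s\rangle+o_p(1)$ uniformly on $\mathcal S$. Its maximum converges to $E|\alpha_i^*|$. As in the case $\kappa=0$ of Lemma 6, $\|\tilde s-\mathrm{sgn}(\alpha^*)\|\to_p0$. Hence $\langle g,\tilde s\rangle\to_pE[g_i\,\mathrm{sgn}(\alpha_i^*)]$. Lemma 9 gives $h\Delta(\tilde s)=o_p(h+\epsilon r)$, and Lemma 1 completes the proof. □

**Proof of Corollary 1.** Here $\sqrt{NT}\,\epsilon r=O(1)$, $\sqrt T h\to\ell$ and $\sqrt{NT}h^2\to\sqrt\varsigma\,\ell^2$. Multiply the expansions in Theorem 1 by $\sqrt{NT}$. The ordering follows from $0<\nu_\kappa<1$ and $\Omega=\Omega_\perp+\Pi\,\mathrm{Var}(\mu_i)\Pi'$. □

**Proof of Corollary 2.** The criterion is

$$\mathrm{tr}\{\Gamma^{-2}(\Sigma+\ell^2\nu_\kappa\Omega_\perp)\}+\varsigma\,\big|\Gamma^{-1}\{\tau(1-\tau)B+\ell^2B_\kappa\}\big|^2 .$$

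If $B_\kappa\ne0$, this is a strictly convex quadratic in $\ell^2$, and minimizing over $\ell^2\ge0$ gives the formula. If $a_i$ is symmetric, then $B_\kappa=\nu_\kappa B$ and both terms are nondecreasing in $\ell^2$. □

**Proof of Corollary 3.** (a) Suppose the claim fails. Then there are $h_j\downarrow0$ and, for each $j$, a sequence with $\lambda/T\to h_j$ along which $\hat\beta(\lambda)$ is consistent. From the $j$th sequence choose one term such that

$$\min(N,T)\ge h_j^{-3},\quad |pT/N-\kappa|\le1/j,\quad \lambda/T\in(h_j/2,2h_j),\quad P(|\hat\beta(\lambda)-\beta|>h_j^3)\le1/j .$$

Along the resulting diagonal sequence, $h^{-2}(\hat\beta(\lambda)-\beta)\to_p0$. But (3.2) shows that the limit is $\Gamma^{-1}B_\kappa\ne0$, a contradiction.

(b) Here $\epsilon/h\to1$. Parts (i) and (ii) of Theorem 1 give

$$\Gamma\{\bar\beta(\lambda)-\hat\beta(0)\}=h^2B+O_p(hN^{-1/2})+o_p(h^2).$$

Multiply by $\tau(1-\tau)T/\lambda^2=\tau(1-\tau)/(Th^2)$. Since $\sqrt T/\lambda\to0$, the result is

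$$\tau(1-\tau)B/T+o_p\big((NT)^{-1/2}+T^{-1}\big).$$

Subtracting this from the expansion in (i) and using $N=O(T)$ gives $\sqrt{NT}\,\Gamma(\check\beta-\beta)=Z_N+o_p(1)$. □
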